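\documentclass[10pt]{article}

\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\der}{\mathrm D}
\newcommand{\Coneone}{\mathrm C^{1,1}}
\newcommand{\UCtwo}{\mathrm{UC}_2}
\newcommand{\ball}[2]{\mathrm B(#1,#2)}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\reg}{reg}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\inte}{int}

\title{\bf Images of small balls as sublevel sets:\\
a short proof of the set-valued convexity principle}
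\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A theorem of Uderzo, extending the Polyak convexity principle, gives
conditions under which the sum of a convex multifunction and a
$\Coneone$ mapping sends small balls onto convex sets. We prove it by
writing down one continuous convex function that has all these images
as sublevel sets. The argument is elementary. It uses no theorem of
Lyusternik--Graves type, no iteration and no variational principle.
The closedness of the images, a hypothesis of the original theorem,
becomes part of the conclusion.
\end{abstract}

\noindent{\bf Keywords:} Polyak convexity principle, convex
multifunction, metric regularity, exact penalty, uniformly convex
Banach space.

\medskip

\noindent{\bf Mathematics Subject Classification:} 49J53, 52A05, 90C48.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

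\section{Introduction}

Existence and duality arguments in optimization and control often need
only the convexity of a set of attainable values, rather than that of
the data. It is therefore useful to know when a nonlinear image of a
convex set is convex. Nonlocal conditions in finite dimensions are
given in \cite{BEK}. The basic local result is due to Polyak
\cite{Polyak}: a $\Coneone$ mapping between Hilbert spaces, whose
derivative at a point is onto, maps all small balls about that point
onto convex sets. Banach space versions appear in \cite{BBPP,U13}, and
uniformly or strongly convex sets replace balls in \cite{U17,Ivanov}.
Ledyaev \cite{Ledyaev} approaches images under mappings and
multifunctions through tangent and normal cone criteria for convexity.

This note concerns the set-valued principle of Uderzo
\cite[Theorem 3.1]{U15}, which deals with $F=f+G$, where $f$ is
$\Coneone$ and $G$ is a closed, convex and metrically regular
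multifunction. The proof in \cite{U15} follows Polyak's scheme. Given
$y_i\in F(x_i)$, $i=1,2$, one solves the inclusion
$(y_1+y_2)/2\in F(x)$ so near to $(x_1+x_2)/2$ that the solution stays
in the ball. For this, $F$ must first be shown to be metrically
regular, uniformly along its value at the centre. That step rests on
the perturbation theorem of \cite{DLR} and on an inspection of the
constants in its proof. To pass from midpoints to segments, the images
are then assumed to be closed.

We dispense with the perturbation theorem, its uniform version and the
closedness assumption. With the centre at the origin and a small
$\mu>0$, consider
$$
   V(y)=\inf_{\|x\|<r}\big\{\|x\|^2+\mu\dist(y,F(x))\big\}.
$$
The square of the norm absorbs the curvature of $f$, so $V$ is convex.
A comparison with a single competitor, supplied by the regularity of
$G$ itself, shows that the distance term vanishes at the minimum.
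Hence $F(\ball{0}{\epsilon})=\{V\le\epsilon^2\}$ for small $\epsilon$,
and this set is closed and convex.

The ingredients are classical. Playing the rotundity of the ball
against a second order remainder is Polyak's idea. Adding a square is
a standard way to make a $\Coneone$ function convex (see \cite{HUP}),
and the distance term is an exact penalty (see \cite{Clarke}). The
competitor is what one step of Graves' method \cite{Graves} would
produce. Testing an almost minimal point against it is familiar from
variational proofs of regularity criteria (see \cite{Ioffe}).
Minimizing sequences converge for the same reason as in the Hilbert
projection theorem. What appears to be new is the proof of the
principle through $V$, together with the way uniformity along the
central value of $G$ is obtained.

Section \ref{S2} fixes the terminology and proves two known midpoint
inequalities. Section \ref{S3} contains the theorem and its proof,
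comments on the hypotheses, and Polyak's principle as a special case.
Section \ref{S4} records a consequence for set-valued optimization.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Elementary tools}\label{S2}

Throughout, $\X$ and $\Y$ are real Banach spaces and $\B$ is the closed
unit ball of $\X$. For a point or a set $A$, we write $\ball{A}{r}$ for
the set of points at distance at most $r$ from $A$. A bar denotes a
midpoint: $\bar x=(x_1+x_2)/2$, $\bar y=(y_1+y_2)/2$, and so on.

\subsection{Uniformly convex norms}

The space $\X$ is of class $\UCtwo$, with constant $c>0$, if its
modulus of convexity satisfies $\delta_\X(\epsilon)\ge c\epsilon^2$ on
$[0,2]$. By scaling, this means that
\begin{equation}\label{uc}
   \|\bar x\|\le b-\frac cb\,\|x_1-x_2\|^2
   \qquad\text{for all } b>0 \text{ and } x_1,x_2\in b\B .
\end{equation}
The square of such a norm is known to be strongly convex (see
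\cite{BCL}).

\begin{lemma}\label{L1}
If \eqref{uc} holds and $\gamma=\min\{1/8,c/2\}$, then
$$
   \|\bar x\|^2+\gamma\|x_1-x_2\|^2\le\frac{\|x_1\|^2+\|x_2\|^2}{2}
   \qquad\text{for all } x_1,x_2\in\X .
$$
\end{lemma}

\begin{proof}
By symmetry and continuity, assume $a=\|x_1\|\ge b=\|x_2\|>0$. Put
$m=(a+b)/2$, $u=(b/a)x_1$ and $e=\|u-x_2\|$. Since $\|x_1-u\|=a-b$,
inequality \eqref{uc} for $u$ and $x_2$ gives
$\|\bar x\|\le m-ce^2/b$. As $m\ge b$,
$$
   \|\bar x\|^2\le m\|\bar x\|\le m^2-ce^2
   =\frac{a^2+b^2}{2}-\frac{(a-b)^2}{4}-ce^2 .
$$
It remains to note that $\|x_1-x_2\|^2\le 2(a-b)^2+2e^2$.
\end{proof}

\subsection{Mappings with a Lipschitz derivative}

For an open set $U\subseteq\X$, the notation $f\in\Coneone(U)$ means
that $f$ is differentiable on $U$ and $\der f$ is Lipschitz there in
the operator norm. The next estimate is also standard (compare
\cite[Lemma 2.2]{U15}).

\begin{lemma}\label{L2}
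If $U$ is open and convex and $\der f$ is $L$-Lipschitz on $U$, then
$$
   \Big\|\frac{f(x_1)+f(x_2)}{2}-f(\bar x)\Big\|
   \le\frac L8\,\|x_1-x_2\|^2\qquad\text{for all } x_1,x_2\in U .
$$
\end{lemma}

\begin{proof}
With $h=(x_1-x_2)/2$, the vector on the left equals
$\frac12\int_0^1[\der f(\bar x+th)-\der f(\bar x-th)]h\,dt$, and the
integrand has norm at most $2Lt\|h\|^2$.
\end{proof}

\subsection{Multifunctions and metric regularity}

Only definitions are needed here. A multifunction
$G:\X\rightrightarrows\Y$ is {\em closed}, or {\em convex}, if its graph
is. We write $\dom G=\{x:G(x)\ne\varnothing\}$ and
$G(S)=\bigcup_{x\in S}G(x)$. As usual \cite{AF}, $G$ is {\em upper
semicontinuous} at $x_0$ if every open set containing $G(x_0)$ contains
$G(\ball{x_0}{\delta})$ for some $\delta>0$. In that case,
\begin{equation}\label{husc}
   \text{for every $\eta>0$ there is $\delta>0$ with }
   G(\ball{x_0}{\delta})\subseteq\ball{G(x_0)}{\eta}.
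\end{equation}
For $v\in G(x_0)$, the modulus $\reg G(x_0|v)$ is the infimum of those
$\kappa>0$ for which
\begin{equation}\label{mr}
   \dist(x,G^{-1}(w))\le\kappa\dist(w,G(x))
\end{equation}
holds for all $(x,w)$ in some neighbourhood of $(x_0,v)$.

\begin{definition}[{\cite[Definition 2.2]{U15}}]\label{D}
$G$ is {\em metrically regular at $x_0$, for $G(x_0)$}, if \eqref{mr}
holds with some constant $\kappa=\kappa_0$ on a set
$\ball{x_0}{\delta_0}\times\ball{G(x_0)}{\zeta}$, where
$\kappa_0,\delta_0,\zeta>0$. One sets
$$
   \reg G(x_0)=\sup_{v\in G(x_0)}\reg G(x_0|v).
$$
\end{definition}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{The main result}\label{S3}

Hypotheses (i)--(v) below are those of \cite[Theorem 3.1]{U15}. The
sixth hypothesis made there, that small balls have closed images, is
omitted.

\begin{theorem}\label{T}
Let $G:\X\rightrightarrows\Y$, let $f:\Omega\to\Y$ with
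$\Omega\subseteq\X$ open, and let $F=f+G$. Let
$\ball{x_0}{r}\subseteq\Omega\cap\dom G$, where $r>0$. Assume that:
\begin{itemize}
\item[\rm(i)] $\X$ is of class $\UCtwo$;
\item[\rm(ii)] $f\in\Coneone(\inte\ball{x_0}{r})$;
\item[\rm(iii)] $G$ is closed and convex;
\item[\rm(iv)] $G$ is upper semicontinuous at $x_0$;
\item[\rm(v)] $G$ is metrically regular at $x_0$, for $G(x_0)$, and
$\reg G(x_0)<\|\der f(x_0)\|^{-1}$, where $0^{-1}=+\infty$.
\end{itemize}
Then there is $\epsilon_0>0$ such that $F(\ball{x_0}{\epsilon})$ is
closed and convex for all $\epsilon\in[0,\epsilon_0]$.
\end{theorem}

\begin{proof}
After translations, $x_0=0$ and $f(0)=0$. Let $U=\inte(r\B)$, let $L$ be
a Lipschitz constant of $\der f$ on $U$, and fix $\mu>0$ with
$\mu L\le4\gamma$, where $\gamma$ is as in Lemma \ref{L1}. For $x\in U$
and $y\in\Y$ put
$$
   P(x,y)=\|x\|^2+\mu\dist(y,F(x)),\qquad V(y)=\inf_{x\in U}P(x,y).
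$$
Call $y$ {\em exact} if $y\in F(x)$ for some $x\in U$ with
$\|x\|^2=V(y)$.

\medskip\noindent
{\em Step 1: $V$ is continuous and convex.}
Let $x_i\in U$, $y_i\in\Y$ and $w_i\in G(x_i)$, $i=1,2$. Then
$\bar w\in G(\bar x)$, so Lemma \ref{L2} gives
$$
   \dist(\bar y,F(\bar x))\le\|\bar y-f(\bar x)-\bar w\|
   \le\frac12\sum_{i=1}^2\|y_i-f(x_i)-w_i\|+\frac L8\|x_1-x_2\|^2 .
$$
Take the infimum over $w_1,w_2$, multiply by $\mu$ and add the
inequality of Lemma \ref{L1}:
\begin{equation}\label{key}
   V(\bar y)\le P(\bar x,\bar y)\le
   \frac{P(x_1,y_1)+P(x_2,y_2)}{2}-\frac\gamma2\|x_1-x_2\|^2 .
\end{equation}
Thus $V$ is midpoint convex. As an infimum of nonnegative
$\mu$-Lipschitz functions it is Lipschitz, and hence convex. With
$y_1=y_2=y$, \eqref{key} also shows that every minimizing sequence of
$P(\cdot,y)$ is Cauchy.

\medskip\noindent
{\em Step 2: all points near a given $v\in G(0)$ are exact.}
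By (v), there are $\kappa>\reg G(0)$ and $\lambda>\|\der f(0)\|$ with
$\kappa\lambda<1$. Take $\rho\in(0,r)$ so small that $f$ is
$\lambda$-Lipschitz on $\rho\B$, that \eqref{mr} holds on
$\rho\B\times\ball{v}{\rho}$ with a constant less than $\kappa$, and
that
$$
   \alpha:=\mu(1-\kappa\lambda)-2\rho\kappa>0 .
$$
Take $\sigma>0$ such that $\sqrt{\mu\sigma}+\kappa\sigma\le\rho$ and
$\sigma+\lambda\sqrt{\mu\sigma}\le\rho$, and let $\|y-v\|\le\sigma$.

Suppose that $P(x,y)\le\mu\sigma$, and put
$d=\dist(y,F(x))=\dist(y-f(x),G(x))$. Then $\|x\|\le\sqrt{\mu\sigma}$,
$d\le\sigma$ and $y-f(x)\in\ball{v}{\rho}$. By \eqref{mr} there is $x'$
with
$$
   y-f(x)\in G(x'),\qquad\|x'-x\|\le\kappa d
$$
(if $d=0$, take $x'=x$, as $G(x)$ is closed). Both $x$ and $x'$ lie in
$\rho\B$. Therefore $\|x'\|^2\le\|x\|^2+2\rho\kappa d$ and
$\dist(y,F(x'))\le\|f(x)-f(x')\|\le\lambda\kappa d$, whence
\begin{equation}\label{desc}
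   V(y)\le P(x',y)\le P(x,y)-\alpha\dist(y,F(x)).
\end{equation}

Since $P(0,y)\le\mu\sigma$, the function $P(\cdot,y)$ has a minimizing
sequence $(x_n)$ with $P(x_n,y)\le\mu\sigma$. By Step 1 it converges to
some $\hat x\in\rho\B$, and $\dist(y,F(x_n))\to0$ by \eqref{desc}. So
$V(y)=\|\hat x\|^2$. Also $y\in F(\hat x)$, because $f$ is continuous
and $G$ is closed.

\medskip\noindent
{\em Step 3: the images are sublevel sets of $V$.}
By Step 2, the interior $W$ of the set of exact points contains $G(0)$.
By (iv), $G(\delta\B)\subseteq W$ for some $\delta>0$. With $\kappa_0$
and $\zeta$ from Definition \ref{D}, let
$0<\eta<\min\{\zeta,\delta/\kappa_0\}$. Then \eqref{mr} at $x=0$ gives
\begin{equation}\label{tube}
   \ball{G(0)}{\eta}\subseteq G(\delta\B)\subseteq W .
\end{equation}
By \eqref{husc} and the continuity of $f$, there is $t\in(0,r)$ with
$F(t\B)\subseteq\ball{G(0)}{\eta/2}$ and $t^2\le\mu\eta/2$. If
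$V(y)<t^2$, then $\dist(y,F(x))<\eta/2$ for some $x\in t\B$. So
$y\in\ball{G(0)}{\eta}$, and $y$ is exact. This proves the inclusion
$\supseteq$ in
$$
   F(\epsilon\B)=\{y\in\Y:\ V(y)\le\epsilon^2\},
   \qquad 0\le\epsilon\le\epsilon_0:=t/2 .
$$
The opposite inclusion holds by the definition of $V$. The right-hand
side is closed and convex by Step 1.
\end{proof}

The rest of the section comments on the statement and is not part of
the proof.

\begin{remark}\label{R}
$(r_1)$ Hypothesis (iii) was used only over a ball about $x_0$, whose
radius may be reduced at will. By \eqref{husc}, it is thus enough that
$\gph G\cap[\ball{x_0}{r}\times\ball{G(x_0)}{r}]$ be closed and convex.
This covers the localized statement in \cite[Remark 3.1]{U15}.

$(r_2)$ The proof in \cite{U15} uses (iv) only through \eqref{husc}.
On the other hand, it takes the uniform constant $\kappa_0$ arbitrarily
close to $\reg G(x_0)$. This suggests a second reading of the theorem,
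in which (iv) is weakened to \eqref{husc} and (v) is strengthened to
$\kappa_0\|\der f(x_0)\|<1$. The proof above covers that reading too.
Choose $\kappa>\kappa_0$ in Step 2. Then $\rho$ and $\sigma$ can be taken
independent of $v$, so all points of $\ball{G(0)}{\sigma/2}$ are exact.
This replaces \eqref{tube}, with $\eta=\sigma/2$, and the remainder of
Step 3 needs only \eqref{husc}.

$(r_3)$ One cannot weaken (iv) to \eqref{husc} while leaving (v) as it
stands, as the next example shows.
\end{remark}

\begin{example}
Let $\X=\R$, $x_0=0$, and $\Y=\R^3$ with the maximum norm. The function
$h(s)=\log(1+e^{-s})$ is positive, convex and $1$-Lipschitz, with
infimum $0$. Put $m(y)=\max\{y_1,y_2\}$, $g(y)=(m(y)+h(y_3))/5$, and
$$
   G(x)=\{y:\ m(y)\le x,\ g(y)\le x\},\qquad f(x)=(0,\,x^2-2x,\,0).
$$
Then $\dom G=\R$ and (i)--(iii) hold. So does \eqref{husc}, since
$y\in G(x)$ implies $y-(5x,5x,0)\in G(0)$. The functions $m$ and $g$
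have Lipschitz constants $1$ and $2/5$, so for all $x$ and $y$
$$
   \dist(x,G^{-1}(y))=\max\{0,\,m(y)-x,\,g(y)-x\}\le\dist(y,G(x)).
$$
If $v\in G(0)$, then $m(v)\le-h(v_3)<0$, and the term $m(y)-x$ is
negative near $(0,v)$. Hence
$\reg G(0)\le2/5<1/2=\|\der f(0)\|^{-1}$, and (v) holds. The sets
$F([-\epsilon,\epsilon])$ are closed, being images of compact sets
under a closed multifunction.

They are not convex for $0<\epsilon\le1/2$. Indeed, if $y\in F(x)$ and
$x\le1/2$, then $y_1\le x$ and $y_2\le x^2-x\le y_1^2-y_1$. Fix $s$ with
$h(s)\le2\epsilon$. Then $(t,t^2-t,s)\in F(t)$ for $t=\epsilon/2$ and
$t=\epsilon$, but the midpoint of these two points has
$y_2>y_1^2-y_1$.
\end{example}

The single-valued principle of \cite{Polyak,U13} follows with no
separate argument for closedness.

\begin{corollary}[Polyak convexity principle]
Let $\X$ be of class $\UCtwo$, and let $f$ be a $\Y$-valued mapping of
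class $\Coneone$ near $x_0$, with $\der f(x_0)$ onto. Then
$f(\ball{x_0}{\epsilon})$ is closed and convex for all small
$\epsilon\ge0$.
\end{corollary}

\begin{proof}
Put $A=\der f(x_0)$ and $G(x)=\{Ax\}$. Then (iii) and (iv) hold. By the
open mapping theorem, \eqref{mr} holds on $\X\times\Y$ for some
$\kappa$. Apply Theorem \ref{T} to $G$ and to $f-A$, whose derivative
vanishes at $x_0$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{A consequence for set-valued optimization}\label{S4}

Let $\Y$ be ordered by a closed, convex and pointed cone $C$. A pair
$(x,y)$ with $x\in S$ and $y\in F(x)$ is {\em $C$-efficient} for $F$ on
$S$ if $(y-C)\cap F(S)=\{y\}$. In \cite[Proposition 4.1]{U15}, such
pairs are found on small balls whose images are assumed closed. The
same existence argument now works without that assumption.

\begin{proposition}
In the setting of Theorem \ref{T}, let $\Y$ be reflexive and $G(x_0)$
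bounded. Then $F$ has a $C$-efficient pair on $\ball{x_0}{\epsilon}$
for all small $\epsilon>0$.
\end{proposition}

\begin{proof}
For small $\epsilon$, the nonempty set $K=F(\ball{x_0}{\epsilon})$ is
closed and convex, and it is bounded by (ii) and \eqref{husc}. Hence
the sets $K\cap(y-C)$, $y\in K$, are nonempty and weakly compact. Along
a chain in $K$ they are nested, so they have a common point, which
bounds the chain from below. Zorn's lemma gives a minimal $y\in K$. Any
$x\in\ball{x_0}{\epsilon}$ with $y\in F(x)$ completes the pair.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\end{document}
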